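# The output distribution of a piecewise linear neural network with normal inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that when a continuous piecewise linear function is applied to a standard normal vector, the distribution of the output determines the distribution of the length of the gradient, and in particular the Lipschitz constant. It follows that only affine functions have normal outputs. For normal inputs and network targets, this settles when the normality assumption in A. Hole's generalization bounds can hold. For several shallow and deep architectures, we show that almost every network is determined, up to an orthogonal map of the input space, by the distribution of its single output.

## 1. Introduction

The background for this paper is Hole (1996). The generalization bounds in his section 11 rest on an assumption, numbered (3) there, that the error of a piecewise linear network is normally distributed. Hole offers this as a practical approximation. We ask whether it can be exactly true for a nonlinear error, in the apparently favourable case of normal inputs.

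With many inputs and one output there is much room for coincidences. For instance, the Lipschitz function $2p_1p_2/\sqrt{p_1^2+p_2^2}$ of two independent standard normal variables is standard normal (Shepp 1964). Piecewise linear networks turn out to be far more rigid. Informally, our results say the following:

> Feed a piecewise linear network of any size with standard normal inputs, and record only the distribution of the output. This distribution is not normal, nor a finite mixture of normals, unless the network is affine. It always reveals how steep the network is on each of its pieces, and in many architectures it almost always reveals the whole function up to an orthogonal map.

The closest earlier work I know is Kivva et al. (2022), where piecewise affine maps of normal mixtures are identified from their output distributions. Their input distributions are more general than ours. However, they need injectivity hypotheses, which require at least as many outputs as inputs. We have one output and arbitrarily many inputs.

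For one output there are classical results on particular functions: the maximum of independent normal variables (Anderson and Ghurye 1977) and the minimum of a bivariate normal vector (Basu and Ghosh 1978). Salmona et al. (2022) show that a network needs a large Lipschitz constant to fit a well separated normal mixture; by theorem 2 below, no piecewise linear network fits one exactly. Wolinski and Arbel (2022) study normality when the weights are random, whereas ours are fixed.

The ingredients of the method have precedents. Differential recursions over the faces of a polyhedron, and the iterated integrals they produce, belong to the theory of Schläfli's formula; see Aomoto (1977) and Koyama (2016). Lemma 2 is an instance of a known independence principle for iterated integrals (Deneufchâtel et al. 2011), and we give a direct proof. The new point is that together they rule out cancellation between pieces of different steepness.

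Notation: $\xi$ is a standard normal vector in $\mathbf R^k$, and $\varphi$ is its density. The *output distribution* of $f$ is the distribution of $f(\xi)$. Constants count as normal variables.

The main results are in section 3, and are applied to Hole's assumption in section 4. Sections 5 to 9 give refinements and examples. Three longer proofs are placed in appendices.

## 2. Piecewise linear functions and related concepts

A *subdivision* of $\mathbf R^k$ is a finite set $K$ of nonempty closed convex polyhedra which covers $\mathbf R^k$, contains all nonempty faces of its members, and in which any two members meet in a common face or not at all. The members are called *faces*, and those of dimension $k$ are called *cells*. A *facet* of a face $A$ is a face of $A$ of one dimension less.

A function $f:\mathbf R^k\to\mathbf R$ is *piecewise linear* if it is affine on each face of some subdivision. Such a function is continuous. Every feedforward network whose activation functions are continuous and piecewise linear, with finitely many knots, computes such a function. A subdivision is obtained by cutting along the knots of one node at a time.

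Fix $f$ and $K$. Let $L_A$ be the linear space parallel to the face $A$. There are unique $a_A\in L_A$ and $b_A\in\mathbf R$ with
$$f(p)=b_A+a_A\cdot p\qquad\text{for all }p\in A.$$
The *exponent* of $A$ is the polynomial
$$q_A(z)=b_Az+\tfrac12|a_A|^2z^2.$$

Let $B$ be a facet of $A$. We write $\nu=\nu(A,B)\in L_A$ for the unit normal of $B$ pointing into $A$, and $d=d(A,B)$ for the constant value of $\nu\cdot p$ on $B$. Put $\alpha=\alpha(A,B)=a_A\cdot\nu$. Then
$$a_B=a_A-\alpha\nu,\qquad q_B(z)-q_A(z)=\alpha d\,z-\tfrac12\alpha^2z^2. \tag{1}$$

Finally, let
$$M_A(z)=\int_A e^{zf(p)}\varphi(p)\,dp,$$
where $dp$ is Lebesgue measure on the affine hull of $A$, or a unit mass if $A$ is a point. Note that $M_A(0)>0$, and that $\mathbf E\,e^{zf(\xi)}$ is the sum of $M_A(z)$ over the cells.

## 3. Reduction to iterated integrals

Let $Q$ be the set of real polynomials of degree at most two which vanish at $0$. A sequence $(q_0,\ldots,q_j)$ in $Q$ is *admissible* if each difference $q_i-q_{i-1}$ has degree exactly two. Define $J[q_0]=e^{q_0}$ and
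$$J[q_0,\ldots,q_j](z)=e^{q_0(z)}\int_0^z e^{-q_0(x)}J[q_1,\ldots,q_j](x)\,dx.$$

A *chain* is a sequence $\gamma=(A_0,\ldots,A_j)$ of faces, with $j\ge0$, in which each face is a facet of the preceding one. Its *weight* is
$$c(\gamma)=M_{A_j}(0)\prod_{i=1}^j\alpha(A_{i-1},A_i).$$
By (1), the exponents along a chain of nonzero weight form an admissible sequence.

**Lemma 1.** *For each face $A$,*
$$M_A=\sum_\gamma c(\gamma)\,J[q_{A_0},\ldots,q_{A_j}],$$
*where the sum is over the chains of nonzero weight with $A_0=A$.*

*Proof.* On $A$, the derivative of $e^{zf}\varphi$ along the vector $a_A$ is
$$(z|a_A|^2-a_A\cdot p)\,e^{zf}\varphi=(q_A'(z)-f)\,e^{zf}\varphi.$$
Integrate over $A$ and use the divergence theorem. The decay of $\varphi$ leaves no contribution from infinity, so
$$M_A'=q_A'M_A+\sum_{B}\alpha(A,B)M_B, \tag{2}$$
where $B$ runs through the facets of $A$. Hence
$$M_A(z)=M_A(0)e^{q_A(z)}+\sum_B\alpha(A,B)\,e^{q_A(z)}\int_0^ze^{-q_A(x)}M_B(x)\,dx.$$
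The lemma follows by induction on the dimension of $A$. ■

**Lemma 2.** *The functions $J[q_0,\ldots,q_j]$, for all admissible sequences, are linearly independent over $\mathbf R$.*

*Proof.* Let $R$ be the ring of finite sums $\sum_{q\in Q}\rho_qe^q$ with polynomial coefficients $\rho_q$. Comparing growth as $z\to+\infty$ shows that such a representation is unique.

A *word* is a finite sequence of elements of $Q$ of degree exactly two. Put $I_\emptyset=1$ and $I_{rv}(z)=\int_0^ze^{r}I_v$, where $rv$ is the word $v$ preceded by $r$. Then
$$J[q_0,\ldots,q_j]=e^{q_0}I_{(q_1-q_0,\ldots,q_j-q_{j-1})}.$$
It is therefore enough to show that the $I_u$ are linearly independent over $R$.

Suppose not, and choose a nontrivial relation $\sum g_uI_u=0$ in which the greatest word length $j$ is as small as possible. Clearly $j\ge1$. Call the coefficients of the words of length $j$ the *top* coefficients. We may multiply a relation by any $e^q$. We may also differentiate it, which replaces $g_v$ by $g_v'+\sum_rg_{rv}e^r$. In particular, the top coefficients are simply differentiated.

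Choose a $q_0$ occurring in some top coefficient. For each other $q$ occurring in a top coefficient, apply $e^q(d/dz)^Ne^{-q}$ with $N$ large. In the top coefficients, this removes all terms in $e^q$ and creates no new exponentials. It keeps each nonzero term in $e^{q_0}$ nonzero, because $\rho\mapsto\rho'+(q_0-q)'\rho$ is injective on polynomials. Next multiply by $e^{-q_0}$, and differentiate until the top coefficients are constants $c_u$, not all zero.

Differentiate this last relation once more. The top coefficients vanish, so by the minimality of $j$ all coefficients vanish. Thus
$$g_v'+\sum_rc_{rv}e^r=0$$
for each word $v$ of length $j-1$. If $\rho e^r$ is the term in $e^r$ of $g_v$, we get $\rho'+r'\rho=-c_{rv}$. Since $r'$ has degree one, the left side is nonconstant unless $\rho=0$. So every $c_{rv}$ is zero, a contradiction. ■

Summing lemma 1 over the cells expresses $\mathbf E\,e^{zf(\xi)}$ as a linear combination of the functions $J$. We call this the *expansion* of $f$. By lemma 2, once equal terms are collected, its coefficients depend only on the output distribution.

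**Theorem 1 (Slopes from outputs).** *Let $f$ be piecewise linear. The distribution of $f(\xi)$ determines the joint distribution of*
$$f(\xi),\qquad|\nabla f(\xi)|,\qquad f(\xi)-\xi\cdot\nabla f(\xi).$$
*In particular, two piecewise linear functions with the same output distribution have the same Lipschitz constant, even if they have different numbers of inputs.*

*Proof.* Inside a cell $A$, the last two quantities are $|a_A|$ and $b_A$. Fix $\sigma\ge0$ and $b$, and let $q(z)=bz+\sigma^2z^2/2$. Let $\mathcal E_q$ be the event that $\xi$ lies in a cell with exponent $q$. By lemma 1,
$$\mathbf E\big[e^{zf(\xi)}1_{\mathcal E_q}\big]=\sum_{\text{cells }A:\ q_A=q}M_A(z) \tag{3}$$
is exactly the part of the expansion whose sequences begin with $q$. So (3) is determined by the output distribution. By uniqueness of Laplace transforms, so is the measure $S\mapsto\mathbf P(\{f(\xi)\in S\}\cap\mathcal E_q)$. This proves the first claim. The Lipschitz constant is the essential supremum of $|\nabla f|$. ■

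**Theorem 2 (Normal outputs).** *Let $f$ be piecewise linear. If $f(\xi)$ is normal, or more generally a finite mixture of normals, then $f$ is affine.*

*Proof.* Let the distinct components be $N(b_i,\sigma_i^2)$, with weights $\pi_i$, and put $q_i(z)=b_iz+\sigma_i^2z^2/2$. By lemma 2, the expansion of $f$ is $\sum\pi_iJ[q_i]$. Taking $z=0$ in (3) gives $\mathbf P(\mathcal E_{q_i})=\pi_i$. Therefore
$$\mathbf E|\nabla f(\xi)|^2=\sum_i\pi_i\sigma_i^2\le\operatorname{Var}f(\xi).$$
Let $f_j$ be the part of degree $j$ in the Hermite expansion of $f$. Since $f$ is Lipschitz, the left side equals $\sum_{j\geq 1} j\,\mathbf Ef_j(\xi)^2$. The right side equals $\sum_{j\ge1}\mathbf Ef_j(\xi)^2$. Hence $f_j=0$ for all $j\ge2$. ■

## 4. Interpretation

In Hole's setting, examples $(p,t)$ are drawn from a distribution $P$, and each learned function $f$ is replaced by a piecewise linear network $g=\psi(f)$. The assumption is that $t-g(p)$ is normal.

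**Corollary 1.** *Suppose that $p$ is normal with nonsingular covariance, and that $t=f_0(p)+\eta$, where $f_0$ is piecewise linear and $\eta$ is independent of $p$. Let $g$ be piecewise linear. Then $t-g(p)$ is normal if and only if $\eta$ is normal and $g-f_0$ is affine.*

*Proof.* By Cramér (1936), a sum of two independent variables is normal only if both are. Apply theorem 2 to $f_0-g$, after an affine change of the input variable. The converse is clear. ■

For the ramp and sigmoid activations in Hole's section 11, the function $\psi(f)$ is bounded. If the target $f_0$ is also bounded, the assumption thus forces $\psi(f)$ to equal $f_0$ plus a constant for every function $f$ that the algorithm can produce. In this model, exact normality is available only when there is nothing left to learn but an offset.

The hypotheses in section 3 matter. Shepp's example shows that theorem 2 fails for general Lipschitz functions. It also fails without continuity, as is seen from the function equal to $-p$ on $[-1,1]$ and to $p$ elsewhere. Theorem 1 fails for uniform inputs on $[0,1]$, where $p$ and $|2p-1|$ have the same distribution.

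All our results concern exact distributions, and give no bounds on sample size. In particular they do not exclude *approximate* normality, which the central limit theorem provides for many wide networks.

## 5. Finitely many moments

Chen, Li and Li (2022) construct nonlinear piecewise linear networks whose outputs match any prescribed number of normal moments. For networks of a given size, however, finitely many moments decide the matter.

**Theorem 3 (Moments).** *Let $f$ and $g$ be piecewise linear, with subdivisions having $D$ faces altogether. If their outputs have the same moments of all orders less than $D(D+1)/2$, then they have the same output distribution.*

The proof is in Appendix 1.

Consider the architecture of Hole's section 7, with $k$ inputs, $n$ hidden nodes having continuous activations with $s\geq 1$ knots each, and a linear output node. Its $sn$ knot hyperplanes give a subdivision with at most
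$$\sum_{j=0}^k2^j\binom{sn}{j}\le(2sn+1)^k$$
faces. An affine function needs only one face. Theorems 2 and 3 now give:

**Corollary 2.** *If the first $(2sn+1)^{2k}$ moments of the output of such a network are those of a normal distribution, then the network is affine.*

## 6. First example

Let $f(p)=\max(p_1,\ldots,p_k)$. We claim that no piecewise linear function of fewer than $k$ normal inputs has the same output distribution.

For each nonempty $S\subseteq\{1,\ldots,k\}$, let $A_S$ be the face on which all coordinates in $S$ attain the maximum. Then $a_{A_S}=1_S/|S|$. The inward normal of the facet $A_{S\cup\{j\}}$ is a positive multiple of $1_S/|S|-e_j$, so every $\alpha$ is positive. Hence nothing cancels in the expansion of $f$, and it contains a sequence $(q_0,\ldots,q_{k-1})$ ending in $z^2/(2k)$.

Any function with the same expansion must have a face of codimension $k-1$ on which it is nonconstant. So it has at least $k$ inputs.

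## 7. Second example

Let $h(t)=\max(-1,\min(1,t))$ be the ramp activation from Hole's case 1. Let $F$ be the class of functions
$$f(p)=w_0+\sum_{i=1}^nw_i\,h(u_i\cdot p+c_i)$$
on $\mathbf R^k$, where $k\ge2$. Almost all parameter values satisfy the following conditions:

(i) The $2n+1$ numbers $w_0$, $w_i$, $w_ic_i$ are linearly independent over $\mathbf Q$.

(ii) The $u_i$ are nonzero, no two of them are parallel, and no three of the hyperplanes $u_i\cdot p+c_i=\pm1$ share an affine subspace of codimension two.

**Theorem 4 (Identification, one hidden layer).** *Let $f\in F$ satisfy (i) and (ii). If $g\in F$ has the same output distribution, then $f=g\circ U$ for an orthogonal map $U$.*

The proof is in Appendix 2. No condition is imposed on the parameters of $g$. The ambiguity $U$ is unavoidable, since $U\xi$ is again standard normal.

## 8. Separated functions

To reach deep networks, we use the whole expansion. Call $f$ *separated*, with respect to $K$, if different faces of $K$ have different exponents.

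**Theorem 5 (Identification, general).** *Let $f$ and $g$ be piecewise linear on $\mathbf R^k$, with subdivisions $K$ and $K'$ and the same output distribution. Assume that $f$ is separated. Then $K'$ has at least as many faces as $K$. If the numbers are equal, or if $g$ is separated, then $f=g\circ U$ for an orthogonal map $U$.*

*Proof.* By (1), all the numbers $\alpha(A,B)$ for $f$ are nonzero. Different chains give different sequences of exponents, so each chain starting at a cell gives its own nonzero term in the expansion. Every face lies on such a chain. Hence every exponent of $f$ is an exponent of $g$. This proves the inequality, and shows that $g$ is separated if equality holds.

Assume now that $g$ is separated. Matching equal exponents gives a bijection $A\mapsto A'$ from $K$ to $K'$. It preserves codimension, the facet relation and the weights of chains starting at cells, since all these can be read from the expansion. It preserves the sign of $\alpha(A,B)$, which is found by comparing the weights of a chain ending in $A$ and of its extension by $B$. By (1), it therefore preserves both $\alpha(A,B)$ and $d(A,B)$.

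The minimal faces of $K$ are translates of one linear space $L_0$, say of codimension $r$. Define $L_0'$ likewise; it has the same codimension. For a maximal chain $(A_0,\ldots,A_r)$, the vectors $\nu_i=\nu(A_{i-1},A_i)$ form an orthonormal basis of $L_0^\perp$. Let $U:L_0^\perp\to (L_0')^\perp$ be the isometry taking them to the corresponding vectors $\nu_i'$.

We claim that $U$ does not depend on the chain. Any two maximal chains can be joined by changing one face at a time. Indeed, any two cells are joined through facets, and modulo $L_0$ any two facets of a face of dimension at least two are joined through their own facets, so induction on dimension applies. Suppose then that only $A_i$ is changed.

If $i=0$ or $i=r$, the only effect is to reverse $\nu_1$ or $\nu_r$, respectively. The same happens in $K'$, so $U$ is unchanged.

If $0<i<r$, only $\nu_i$ and $\nu_{i+1}$ change. They remain a basis of the plane $L_{A_{i-1}}\cap L_{A_{i+1}}^\perp$. Near $A_{i+1}$, the face $A_{i-1}$ looks like a wedge in this plane, and reflection in the bisector of the wedge exchanges the old and new bases. So the orientation of the basis is reversed, in both $K$ and $K'$. The old and new maps $U$ therefore differ by a rotation of the plane. By (1), both take the nonzero vector
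$$a_{A_{i-1}}-a_{A_{i+1}}=\alpha(A_{i-1},A_i)\nu_i+\alpha(A_i,A_{i+1})\nu_{i+1}$$
to $a_{A_{i-1}'}-a_{A_{i+1}'}$. So the rotation is trivial, and the claim follows.

By (1), all the $a_A$ have the same projection $a_0$ on $L_0$. Define $a_0'$ likewise. The exponent of a minimal face shows that $|a_0|=|a_0'|$. Extend $U$ to an orthogonal map of $\mathbf R^k$ with $Ua_0=a_0'$.

A cell $A$ is given by the inequalities $\nu(A,B)\cdot p\ge d(A,B)$, so $UA=A'$. Along a maximal chain starting at $A$ we have $a_A=a_0+\sum_i\alpha(A_{i-1},A_i)\nu_i$, so $Ua_A=a_{A'}$. Since also $b_A=b_{A'}$, we get $f=g\circ U$ on $A$. ■

Some condition on $g$ is needed. If $k=1$ and $f(1)=f(-1)$, replacing $f(p)$ by $f(-p)$ on $[-1,1]$ preserves both continuity and the output distribution.

## 9. Third example

Consider a fully connected layered network of any depth, with $k$ inputs, thresholds in all computation nodes and one linear output node. Let the hidden activation be $h(t)=\max(t,\kappa t)$, where $0\le\kappa<1$. This is the ReLU if $\kappa=0$ and the leaky ReLU otherwise.

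If $\kappa=0$, call a hidden node *live* at an input $p$ when its output is positive there. If $\kappa>0$, call all hidden nodes live. The network is *wide* if every hidden layer has at least $2k+1$ live nodes at every input. When $\kappa>0$, the first hidden layer is exempt from this requirement.

For leaky ReLU, this is a condition on the architecture alone, and it is empty when there is one hidden layer. For ReLU, it says that no input switches off nearly all of a layer.

**Lemma 3.** *For each architecture and each $\kappa$, there is a null set of parameters outside which every wide network is separated.*

The proof is in Appendix 3. Together with theorem 5, the lemma gives:

**Corollary 3.** *If two wide networks with $k$ inputs, with parameters outside these null sets, have the same output distribution, then they compute the same function up to an orthogonal map of the input space.*

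The two networks need not have the same depth, layer sizes or value of $\kappa$.

## Appendix 1: Proof of theorem 3

We use a Wronskian zero estimate of a kind familiar from transcendence theory (Shidlovskii 1989). Collect the functions $M_A$ for both subdivisions in a column vector $Y$ of length $D$. By (2), $Y'=S(z)Y$, where the entries of the matrix $S$ are polynomials of degree at most one. The difference between the two moment generating functions is $y=c_0Y$, for a constant row vector $c_0$. Assuming $y\ne0$, we must show that its order of vanishing at $0$ is less than $D(D+1)/2$.

Put $c_{j+1}=c_j'+c_jS$. Then $c_j$ has polynomial entries of degree at most $j$, and $(c_0\tilde Y)^{(j)}=c_j\tilde Y$ for every solution $\tilde Y$ of the system. Let $r\le D$ be maximal such that $c_0,\ldots,c_{r-1}$ are independent over $\mathbf R(z)$, and let $C$ be the matrix with these rows. Some $r\times r$ minor of $C$ is a nonzero polynomial, of degree at most $r(r-1)/2$.

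Since $c_r$ depends on the preceding rows, the entire functions $c_0\tilde Y$ satisfy a common linear differential equation of order $r$. So they span a space of dimension at most $r$. We can therefore choose a fundamental matrix $\mathcal Y$ whose first column is $Y$ and whose last $D-r$ columns are annihilated by $c_0$. Then $C\mathcal Y=(W\ \ 0)$, where $W$ is an $r\times r$ matrix with first column $(y,y',\ldots,y^{(r-1)})^T$.

As $\mathcal Y^{-1}$ is analytic, every $r\times r$ minor of $C$ is $\det W$ times an analytic function. So $\det W$ vanishes at $0$ to order at most $r(r-1)/2$. On the other hand, its first column shows that it vanishes to order at least $\operatorname{ord}_0y-(r-1)$. Hence $\operatorname{ord}_0y\le r(r+1)/2-1$. ■

## Appendix 2: Proof of theorem 4

A *pattern* is an element $\rho\in\{-1,0,1\}^n$. Each cell has a pattern, recording for each node whether it is saturated at $-1$, linear, or saturated at $1$. For all patterns, define
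$$a_\rho=\sum_{\rho_i=0}w_iu_i,\qquad b_\rho=w_0+\sum_i\big(\rho_iw_i+(1-\rho_i^2)w_ic_i\big).$$
For the pattern of a cell $A$, these are $a_A$ and $b_A$. Primes will refer to $g$. We need the following fact:

(∗) *A sum of functions of at most two coordinates of $\rho$ which vanishes on the patterns of all cells of $f$ vanishes on all patterns.*

To see this, let $x_H$ indicate one side of the knot hyperplane $H$. The sum is a linear combination of $1$, the $x_H$, and the products $x_Hx_{H'}$ for hyperplanes belonging to different nodes. By (ii), exactly four cells meet at a general point of $H\cap H'$. The alternating sum over these cells shows that the coefficient of $x_Hx_{H'}$ is zero. Differences across single hyperplanes then dispose of the linear terms, and (∗) follows.

By theorem 1, for each cell pattern $\rho$ of $f$ there is a pattern $\pi(\rho)$ with
$$b_\rho=b'_{\pi(\rho)},\qquad |a_\rho|^2=|a'_{\pi(\rho)}|^2. \tag{4}$$
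Crossing a hyperplane changes $b_\rho$ by $\pm w_i(1\pm c_i)$. So the $b_\rho$ of the cells span the rational vector space whose basis is given in (i). By (4), the $2n+1$ numbers $w_0'$, $w_j'$, $w_j'c_j'$ must be another basis of this space.

For an arbitrary pattern $\rho$, the coordinates of $b_\rho$ in the primed basis are *additive* in $\rho$, that is, sums of functions of single coordinates. Let $\pi_j(\rho)$ be the coordinate along $w_j'$; for cell patterns this agrees with (4). By (∗), the coordinates along $w_0'$ and $w_j'c_j'$ are $1$ and $1-\pi_j(\rho)^2$ for all patterns. Thus both $\pi_j$ and $\pi_j^2$ are additive. A mixed second difference of $\pi_j^2$ is twice the product of the corresponding differences of $\pi_j$, so $\pi_j$ depends on at most one coordinate.

The map $\rho\mapsto b_\rho$ is injective by (i), and hence so is $\pi=(\pi_1,\ldots,\pi_n)$. After renumbering the nodes of $g$, each $\pi_j$ is therefore an injective function of $\rho_j$ alone. Every value of $\rho_j$ occurs in some cell, so $\pi_j$ permutes $\{-1,0,1\}$. By (∗), both equations (4) now hold for all patterns.

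Fix $i$. Take $\rho_i=0$, and for $j\ne i$ choose $\rho_j\ne0$ with $\pi_j(\rho_j)\ne0$. Then $a_\rho=w_iu_i\ne0$, so (4) forces $\pi_i(0)=0$. Since $h$ is odd, changing the signs of $w_i',u_i',c_i'$ preserves $g$, while it changes the sign of $\pi_i$. So we may assume that $\pi$ is the identity.

The first equation in (4) then gives $w_0'=w_0$, $w_i'=w_i$ and $c_i'=c_i$. The second gives $u_i'\cdot u_j'=u_i\cdot u_j$ for all $i,j$. So there is an orthogonal $U$ with $u_i'=Uu_i$ for all $i$. ■

## Appendix 3: Proof of lemma 3

We add one hidden layer at a time. Let $y(p)$ be the output vector of the current layer, and let $K$ be the subdivision given by the signs of the net inputs of all hidden nodes so far. On a face $A$, write $y(p)=\mu_A+T_Ap$, where the linear map $T_A$ vanishes on $L_A^\perp$. Thus $\mu_A$ is the value of this affine map at the point of the affine hull of $A$ nearest the origin. We maintain two properties:

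(a) The vectors $\mu_A$ are distinct.

(b) The relative interiors of different faces have disjoint images under $y$.

Both are trivial for the input layer, where $y(p)=p$ and $K=\{\mathbf R^k\}$. Assume them for $y$, and add the layer $h(Wy+c)$. We show that they persist for almost all $(W,c)$ for which the layer meets the width requirement.

The new faces are indexed by pairs $(A,\rho)$, where $A\in K$ and $\rho$ is the sign vector of $Wy+c$ on the relative interior of the new face. Let $Z$ be the set of nodes with $\rho_i=0$, and let the subscript $Z$ select the corresponding rows.

*Property (b).* Outside a null set, any $2k+1$ rows of $W$ define an injective map on each of the spaces spanned by $\mu_A-\mu_{A'}$ and the ranges of $T_A$ and $T_{A'}$. Suppose that the new layer has equal outputs at $p$ and $p'$. Then the same nodes are live at both points, with equal net inputs. So $y(p)=y(p')$, and the two points have the same $A$ and $\rho$. In an exempt first layer there is only one $A$, and the outputs determine $\rho$.

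*Property (a).* Write $\mu=\mu_A$, $T=T_A$ and $\Sigma=TT^T$. If $|Z|>\operatorname{rank}T$, the face $(A,\rho)$ is empty for almost all $c$. So outside a null set, $W_ZT$ has rank $|Z|$ for every nonempty face. At the point of the affine hull of the new face nearest the origin, $\mu+Tp$ equals
$$\bar y=\mu-\Sigma W_Z^T(W_Z\Sigma W_Z^T)^{-1}(W_Z\mu+c_Z).$$
The new vector $\mu_{(A,\rho)}$ has coordinates
$$m_i\,(W_i\bar y+c_i), \tag{5}$$
where $m_i$ is $1$, $0$ or $\kappa$ according as $\rho_i$ is positive, zero or negative.

These are rational functions of $(W,c)$, and different rational functions agree only on a null set. It remains to exclude that two different nonempty faces $(A,\rho)$ and $(A',\rho')$ give identical functions (5).

Suppose they do. Since $\bar y$ involves only the parameters of nodes in $Z$, the derivative of (5) with respect to $c_i$ is $m_i$. So $m_i=m_i'$ for all $i$. If $\kappa>0$ this gives $\rho=\rho'$, which settles the case of an exempt first layer.

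In any other layer some $m_i$ is nonzero, by the width requirement and $|Z|\le k$. Differentiating with respect to the row $W_i$ gives $\bar y=\bar y'$ identically. Since $W_Z\bar y=-c_Z$, the function $\bar y$ depends on $c_j$ exactly when $j\in Z$. Hence $Z=Z'$. Therefore $\rho=\rho'$ and $A\ne A'$.

Substituting $c_Z=-W_Z\mu$ in the identity $\bar y=\bar y'$ shows that $\mu-\mu'$ lies in the range of $\Sigma'W_Z^T$ for almost all $W_Z$. This vector is nonzero by (a). The range is spanned by $|Z|$ general vectors in the range of $\Sigma'$, so we must have $|Z|=\operatorname{rank}T'$. By symmetry, $|Z|=\operatorname{rank}T$. Thus $W_Z$ is injective on the ranges of $T$ and $T'$, and $y$ is constant on each of the two new faces, with the common value $\bar y=\bar y'$. This contradicts (b) for $y$, and completes the induction step.

Finally, let $f=w_0+w\cdot y$, where $y$ is the last hidden layer. Then $b_A=w_0+w\cdot\mu_A$, and by (a) these numbers are distinct for almost all $w$. The exceptional sets are semialgebraic, so Fubini's theorem combines them into one null set of parameters. ■
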